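\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Sg}{\mathcal S}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Entrainment or Chaos: A Sharp Worst-Case Threshold for Adaptive Pricing under Periodic Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive pricing moves nodal prices toward the marginal costs of a DC optimal power flow problem, and it is known to converge under constant load. We ask whether the prices settle into a daily cycle when the load repeats daily. We consider connected networks with finite line limits, convex piecewise linear generation costs, and a common price floor and cap. The slope of each user's demand curve may vary by a factor $\kappa$. We show that there is a critical ratio $\kappa^\star>1$, which is finite exactly when there are at least three buses. For $\kappa<\kappa^\star$, all price trajectories merge exponentially under every load. For $\kappa>\kappa^\star$, we construct smooth demand curves and a piecewise smooth periodic load under which an open set of initial prices evolves from day to day by a chaotic tent map. For radial networks whose users share the same range of slopes, $\kappa^\star$ depends only on the tree. It is the plastic number $1.3247\ldots$ for three buses, and it is $1+n^{-n/2+o(n)}$ for every tree with $n$ buses.
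\end{abstract}

\section{Introduction}
A growing share of electricity demand responds to prices, while the preferences behind that response remain private. An operator can coordinate such demand by posting prices, observing consumption, and revising the prices. In operation, this feedback runs against a background load that follows a daily pattern. One would like the prices to \emph{entrain}, that is, to approach a single daily cycle regardless of how they were initialized. Otherwise two days with identical loads and preferences can have different prices, however long the mechanism has been running.

Building on \cite{maheshwari,li24}, Li, Wei, Motoki, Jiang, and Zhang \cite{source} proposed to move the price vector continuously toward a subgradient of the DC optimal power flow (DCOPF) cost. This cost is nonsmooth, so the update is a differential inclusion. They proved that its unique equilibrium maximizes social welfare and is asymptotically stable. By contrast, passing wholesale prices directly to consumers can destabilize the equilibrium \cite{roozbehani}.

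However, the load in \cite{source} is constant, and stability under constant inputs does not imply entrainment in general \cite{nikolaev}. Entrainment usually comes from contraction \cite{russo}. For quadratic disutilities, the price update is contracting by the theory of monotone operators \cite{brezis}. For other disutilities that argument fails, because the relevant metric changes with the price. Nor can the nonlinearity be absorbed by a Lipschitz bound on the marginal cost, which jumps.

This paper determines how much nonlinearity the mechanism tolerates. We assume a connected network with finite line limits, convex piecewise linear costs, and a common price floor and cap. We measure nonlinearity by the factor $\kappa$ by which the slope of each demand curve may vary. The contributions are as follows.
\begin{enumerate}
\item We identify a critical ratio $\kappa^\star>1$, finite exactly when the network has at least three buses. Below it, prices entrain to every periodic load. Above it, some smooth demand curves and some periodic load produce chaos. The second statement is a worst-case one: the curves and the load are designed together.
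\item For radial networks whose users share the same range of slopes, we show that $\kappa^\star$ is the real root of $\kappa^3=\kappa+1$ when $n=3$, and that $\kappa^\star-1=n^{-n/2+o(n)}$ uniformly over all trees with $n$ buses.
\end{enumerate}

The closest methods come from reflected processes. Dupuis and Ishii \cite{dupuis} derived Lipschitz continuity of polyhedral Skorokhod maps from a suitable convex body, and Krej\v c\'i and Vladimirov \cite{krejci} worked with the associated systems of oblique projections. Our contracting norm adapts this idea. The positivity of the margin $\kappa^\star-1$ is in the spirit of boundedness theorems for relaxation methods \cite{meshulam,amaldi} and of the sensitivity bound for polyhedral subgradient flows in \cite{sharifnassab}. To our knowledge, the converse that produces chaos and the evaluation of the threshold on trees are new.

\section{Problem Formulation}
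We write $[k]=\{1,\dots,k\}$, $e_i$ for the coordinate vectors, $\one_S$ for the indicator vector of $S$, and $\one=\one_{[n]}$. The Euclidean norm is $|\cdot|$, and $s^\pm=\max\{\pm s,0\}$ is applied entrywise to vectors.

\subsection{Operator's Dispatch Problem}
There are $n\ge2$ buses, with one user at each. Let $Q$ be the set of net import vectors whose DC flows respect the line limits. The cost of serving a load $y\in\R^n$ is
\[
J(y):=\min_{q\in Q}\ \sum_{i=1}^n g_i(y_i-q_i).
\]

\begin{ass}[Network and costs]\label{ass:net}
The network is a connected simple graph with positive reactances and finite, positive, symmetric line limits. Each $g_i:\R\to\R$ is convex with finitely many affine pieces. Its smallest slope is $\underline c$ and its largest is $\overline c$, where $\underline c<\overline c$ do not depend on $i$.
\end{ass}

The outer pieces of $g_i$ represent spilling energy at the price floor and shedding load at the price cap. A bus without a generator has only these two pieces. They make $J$ finite everywhere, as the analysis in \cite{source} also requires.

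Assumption~\ref{ass:net} is in force throughout. It makes $Q=-Q$ a polytope in $\one^\perp$ that contains a neighborhood of $0$ in that hyperplane, and it makes $J$ convex and piecewise affine. Let $N_Q(q)$ be the normal cone in $\R^n$. By linear programming duality, for $q\in Q$ and $\xi\in\R^n$,
\begin{equation}\label{eq:lmp}
\partial J(\xi+q)=N_Q(q)\cap\prod_i\partial g_i(\xi_i)
\end{equation}
whenever the right side is nonempty, and it is nonempty when $q$ is optimal for the load $\xi+q$. Thus $\partial J(y)\subset[\underline c,\overline c]^n$. Since $Q$ is bounded, there is also an $R$ such that every $\lambda\in\partial J(y)$ satisfies
\begin{equation}\label{eq:sat}
y_i\ge R\Rightarrow\lambda_i=\overline c,\qquad
y_i\le-R\Rightarrow\lambda_i=\underline c.
\end{equation}

\subsection{User's Optimization Problem}
User $i$ has disutility $f_i$ and answers the price $p_i$ with the demand $x_i(p_i):=\arg\min_x\{f_i(x)+p_ix\}$. Fix user sizes $m_1,\dots,m_n>0$ and let $M=\diag(m_i)$.

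\begin{ass}[Slope ratio $\kappa$]\label{ass:dem}
For all $i$ and all $s\ne s'$,
\[
m_i\le-\frac{x_i(s)-x_i(s')}{s-s'}\le\kappa m_i.
\]
\end{ass}

For twice differentiable $f_i$, this says $1/(\kappa m_i)\le f_i''\le1/m_i$. The case $\kappa=1$ is that of quadratic disutilities.

\section{Adaptive Price Update under Varying Load}
A \emph{load} is a piecewise continuous function $d:[0,\infty)\to\R^n$, representing inflexible demand net of renewable output. We study
\begin{equation}\label{eq:dyn}
\dot p\in\partial J\bigl(x(p)+d(t)\bigr)-p,
\end{equation}
which is the update of \cite{source} when $d$ is constant. Solutions are locally absolutely continuous and satisfy \eqref{eq:dyn} almost everywhere. The right side is upper semicontinuous between the jumps of $d$, has nonempty compact convex values, and grows linearly. Hence solutions exist for all $t\ge0$ \cite[Proposition S2]{cortes}.

Suppose that two nearby solutions slide along the same kink of $J$. The marginal costs they see can differ only in the direction normal to the kink, and sliding forces their demand difference to be tangent to it. Their price difference therefore undergoes an oblique projection. This motivates the following definition.

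\begin{definition}[Critical ratio]
A vector $a\ne0$ is a \emph{kink direction} if some $\partial J(y)$ is a nondegenerate segment parallel to $a$. Up to positive scaling, the kink directions form a finite set $\A=-\A$. Let $\D_\kappa$ be the set of diagonal matrices with $m_i\le D_{ii}\le\kappa m_i$, and put
\[
P_{a,D}\,z:=z-\frac{a^TDz}{a^TDa}\,a .
\]
Let $\Sg_\kappa$ consist of the identity and all finite products of the $P_{a,D}$ with $a\in\A$ and $D\in\D_\kappa$. The \emph{critical ratio} is
\[
\kappa^\star:=\sup\{\kappa\ge1:\Sg_\kappa\text{ is bounded}\}.
\]
\end{definition}

The sets $\Sg_\kappa$ increase with $\kappa$. They do not change when all $m_i$ are multiplied by the same constant. We first record which directions a network provides.

\begin{lem}[Available directions]\label{lem:dir}
\leavevmode
\begin{enumerate}
\item[(i)] The vectors $e_1,\dots,e_n$ and $\one$ belong to $\A$.
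\item[(ii)] If $\nu$ is an outer normal of a facet of $Q$, then $(\max_i\nu_i)\one-\nu$ and $\nu-(\min_i\nu_i)\one$ belong to $\A$.
\item[(iii)] On a tree, $\A=\{\pm\one_S:S\ne\emptyset\text{ connected}\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $q\in Q$ and $S\subset[n]$. Take $\xi_i$ equal to the largest breakpoint of $g_i$ for $i\in S$, and beyond it for $i\notin S$. The cone $N_Q(q)$ contains the line $\R\one$. By \eqref{eq:lmp}, the set $\partial J(\xi+q)-\overline c\one$ therefore coincides near $0$ with the cone
\[
\{v\in N_Q(q):v\le0,\ v_i=0\text{ for }i\notin S\}.
\]
Whenever this cone is a ray, its generator is a kink direction.

For (i), take a minimizer $q$ of $q_i$ with $S=\{i\}$, and then take $q=0$ with $S=[n]$. For (ii), take $q$ in the relative interior of the facet, so that $N_Q(q)=\R\one+\R_{\ge0}\nu$, and let $S$ omit one index at which $\nu$ is largest. This gives the first vector. The opposite facet gives the second.

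On a tree, the line flows can be chosen independently. Hence $N_Q(q)$ is described by $\lambda_i=\lambda_j$ on unsaturated lines and $\lambda_i\le\lambda_j$ on lines saturated from $i$ to $j$. For connected $S$, saturate the lines leaving $S$ and set the other flows to zero. The cone above is then generated by $-\one_S$. Conversely, by \eqref{eq:lmp}, the direction space of any $\partial J(y)$ is defined by equations of the forms $v_i=0$ and $v_i=v_j$, with $i,j$ adjacent. Such a space is spanned by indicators of disjoint connected sets, which proves (iii).
\end{proof}

Note that $P_{e_i,D}$ simply sets coordinate $i$ to zero.

\begin{thm}[Positive and finite margin]\label{thm:margin}
Let $\Delta$ be the maximum of $\prod_j|b_j|/|\det(b_1,\dots,b_n)|$ over bases of $\R^n$ drawn from $M^{1/2}\A$. Under Assumption~\ref{ass:net},
\[
\kappa^\star\ge1+\frac{2}{n\Delta}.
\]
Moreover, $\kappa^\star<\infty$ if and only if $n\ge3$.
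\end{thm}
\begin{proof}
For the inequality, conjugating by $M^{1/2}$ lets us assume $M=I$. Normalize each $a\in\A$ to unit length. Call a subspace spanned by a subset of $\A$ a \emph{flat}. For a flat $F$, let $\Delta_F\ge1$ be the largest reciprocal volume of a parallelepiped spanned by a basis of $F$ drawn from $\A$, with $\Delta_{\{0\}}=1$. Put $r_F=\Delta_F\dim F$.

If $a\notin F$ makes the angle $\vartheta\in(0,\pi/2]$ with $F$, and $F'=F+\R a$, then $\Delta_{F'}\ge\Delta_F/\sin\vartheta$. Thus
\begin{equation}\label{eq:radii}
r_{F'}\ge(r_F+1)/\sin\vartheta .
\end{equation}
In particular, $r_F<r:=n\Delta$ for every flat other than $\R^n$. Define
\[
V(z):=\max_F\ \{\dist(z,F)^2+r_F^2\}.
\]
The set $B=\{V\le r^2\}$ is a neighborhood of $0$ contained in the ball of radius $r$. It suffices to show that every $P_{a,D}$ maps $B$ into itself when $\kappa=1+2/r$.

Let $z\in B$ and $z'=P_{a,D}z$. The map $P_{a,D}$ is an orthogonal projection for the inner product given by $D$, so $|z'|\le\sqrt\kappa\,r$. Since $a^TDz'=0$,
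\[
|a^Tz'|=\Bigl|a^T\Bigl(I-\frac{2D}{\kappa+1}\Bigr)z'\Bigr|
\le\frac{\kappa-1}{\kappa+1}\sqrt\kappa\,r\le1 .
\]
Let $F$ attain $V(z')$, and suppose $a\notin F$. Let $u$ be the orthogonal projection of $z'$ onto $F$. Comparing $F$ with the flat $\{0\}$ gives $|u|\le r_F$. By \eqref{eq:radii},
\begin{align*}
\dist(z',F)^2-\dist(z',F')^2
&=\frac{(a^T(z'-u))^2}{\sin^2\vartheta}\\
&\le\frac{(1+r_F\cos\vartheta)^2}{\sin^2\vartheta}\\
&\le r_{F'}^2-r_F^2 .
\end{align*}
So $F'$ also attains $V(z')$. In every case, then, some maximizing flat contains $a$. The points $z$ and $z'$ are equally far from that flat, and hence $V(z')\le V(z)$.

We return to the original coordinates for the last claim. If $n=2$, then $\A=\{\pm e_1,\pm e_2,\pm\one\}$. No $P_{a,D}$ increases $\max\{|z_1|,|z_2|,|z_1-z_2|\}$, so $\kappa^\star=\infty$.

Let $n\ge3$. The two vectors in Lemma~\ref{lem:dir}(ii) are nonnegative, each has a zero entry, and their supports cover $[n]$. After relabeling and scaling, one of them is $a=(1,g,0,\dots)$ with $g>0$. If $b_l\neq0$ and only $D_{ll}$ tends to infinity, then $P_{b,D}$ tends to the map $z\mapsto z-(z_l/b_l)b$. Apply these limits to $e_2$ with $(b,l)=(\one,2),(a,1),(\one,3)$. The first three coordinates evolve as
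\[
(0,1,0)\to(-1,0,-1)\to(0,g,-1)\to(1,1+g,0).
\]
Now erase every coordinate but the second. For large finite $\kappa$, the corresponding element of $\Sg_\kappa$ has an eigenvalue greater than one.
\end{proof}

\section{Nonsmooth Entrainment Analysis}
We now show that $\kappa^\star$ separates two kinds of behavior of \eqref{eq:dyn}. We state the result first and then prove it through four lemmas.

\begin{thm}[Entrainment or chaos]\label{thm:main}
Let Assumption~\ref{ass:net} hold.
\begin{enumerate}
\item[(a)] If $1\le\kappa<\kappa^\star$, there is a norm $\|\cdot\|$ with the following property. For all demand curves satisfying Assumption~\ref{ass:dem} and every load, any two solutions of \eqref{eq:dyn} satisfy
\begin{equation}\label{eq:contract}
\|p(t)-\tilde p(t)\|\le\ee^{-t}\|p(0)-\tilde p(0)\|.
\end{equation}
If the load has period $T$, there is exactly one $T$-periodic solution, and it attracts all others.
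\item[(b)] If $\kappa>\kappa^\star$, then for every $T>0$ there are $C^\infty$ demand curves satisfying Assumption~\ref{ass:dem}, a piecewise smooth $T$-periodic load, and a segment $\Sigma\subset(\underline c,\overline c)^n$ with the following property. The map $p(0)\mapsto p(T)$ sends a nonempty open subset of $\R^n$ onto the relative interior of $\Sigma$ together with one endpoint. Under an affine identification of $\Sigma$ with $[0,1]$, it acts on $\Sigma$ as
\begin{equation}\label{eq:tent}
\sigma\mapsto\min\Bigl\{\frac\sigma\theta,\frac{1-\sigma}{1-\theta}\Bigr\}
\end{equation}
for some $\theta\in(0,1)$.
\end{enumerate}
\end{thm}

The full tent map \eqref{eq:tent} has topological entropy $\ln2$, has orbits of every period, and is mixing for Lebesgue measure. Yet if the load in (b) is frozen at any one of its values, the stability theorem of \cite{source} applies.

The first lemma reduces an arbitrary change of marginal costs to changes across single kinks.

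\begin{lem}[Decomposition into kinks]\label{lem:dec}
If $\lambda\in\partial J(y)$ and $\tilde\lambda\in\partial J(\tilde y)$, then $\lambda-\tilde\lambda$ is a nonnegative combination of vectors $a\in\A$ with $a^T(y-\tilde y)\ge0$.
\end{lem}
\begin{proof}
The set $\partial J(y)$ is the convex hull of the gradients on the full-dimensional linearity regions that contain $y$. So we may assume that $\lambda$ and $\tilde\lambda$ are such gradients. Choose $y'$ and $\tilde y'$ in the interiors of the two regions. Take them so close to $y$ and $\tilde y$ that, for $a\in\A$, $a^T(y-\tilde y)<0$ implies $a^T(y'-\tilde y')<0$.

For a generic such choice, the segment from $\tilde y'$ to $y'$ misses all faces of codimension at least two and crosses the facets transversally. At each crossing, $\partial J$ is the segment joining two gradients. By convexity, the gradient jumps by a positive multiple of some $a\in\A$ with $a^T(y'-\tilde y')\ge0$. Summing the jumps proves the claim.
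\end{proof}

\begin{lem}[Contracting norm]\label{lem:norm}
Let $\kappa<\kappa'<\kappa^\star$. Then \eqref{eq:contract} holds for the norm $\|z\|:=\sup_{G\in\Sg_{\kappa'}}|Gz|$.
\end{lem}
\begin{proof}
No element of $\Sg_{\kappa'}$, or of its closure, increases this norm. Put $z=\ee^t(p-\tilde p)$. At almost every time, both inclusions hold, $z$ and $\|z\|$ are differentiable, and $\dot z_i=0$ for every $i$ with $z_i=0$. Fix such a time.

We have $x(p)-x(\tilde p)=-\ee^{-t}Dz$ for some $D\in\D_\kappa$. By Lemma~\ref{lem:dec}, $\dot z$ is a nonnegative combination of vectors $a\in\A$ with $a^TDz\le0$. Write $\dot z=u+u^0$, where $u^0$ collects the terms with $a$ in
\[
\A_0:=\{a\in\A:a_iz_i=0\text{ for all }i\}.
\]

For each $a$ that occurs in $u$, some product $a_iz_i$ is negative. Increasing that entry $D_{ii}$ gives $D'\in\D_{\kappa'}$ with $a^TD'z<0$. Hence $P_{a,D'}z-z$ is a positive multiple of $a$. For small $h>0$, the point $z+hu$ is therefore a convex combination of $z$ and such points $P_{a,D'}z$. Thus $\|z+hu\|\le\|z\|$.

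The maps $P_{a,M}$, $a\in\A_0$, are orthogonal projections for one inner product. The powers of their product converge to the orthogonal projection $\Pi$ onto the intersection of their ranges \cite{halperin}. If $\A_0$ is empty, take $\Pi=I$. Both $z$ and $\dot z$ vanish on the support of each $a\in\A_0$, so $\Pi$ fixes them, while $\Pi u^0=0$. Consequently
\[
\|z+h\dot z\|=\|\Pi(z+hu)\|\le\|z\| .
\]
The locally absolutely continuous function $\|z(t)\|$ thus has a nonpositive derivative almost everywhere.
\end{proof}

For the converse, we first turn unboundedness into an amplifier with any prescribed gain. Let $E_i=e_ie_i^T$. It belongs to $\Sg_\kappa$ because it erases the other coordinates. Also let
\[
P:=P_{\one,M}=I-\one w^T,\qquad w_i=m_i/\tr M .
\]

\begin{lem}[Exact amplification]\label{lem:amp}
If $\kappa>\kappa^\star$, then $cE_1\in\Sg_\kappa$ for every $c>0$.
\end{lem}
\begin{proof}
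The matrix $P$ has no zero entry, and
\[
E_1PE_iGE_jPE_1=P_{1i}G_{ij}P_{j1}\,E_1 .
\]
Take $G\in\Sg_\kappa$ with a large entry and square this product. We obtain $\rho E_1\in\Sg_\kappa$ for some $\rho>1$.

Next, $E_1P_{\one,D}E_1=(1-D_{11}/\tr D)E_1$. Since $\kappa>1$, these factors fill an interval $[s_1,s_2]$ with $0<s_1<s_2<1$. Choose $k$ with $s_1^k\le c$ and $(s_2/s_1)^k\ge\rho$. Then choose $j\ge0$ with $\rho^js_1^k\le c<\rho^{j+1}s_1^k$. It follows that $c=\rho^js^k$ for some $s\in[s_1,s_2]$.
\end{proof}

A \emph{rectifier} is a map that replaces one coordinate $z_i$ by $z_i^+$. The next lemma shows that a load can execute any finite sequence of projections and rectifiers within one period.

\begin{lem}[Realization by a load]\label{lem:real}
Let $T>0$ and $G=G_L\circ\dots\circ G_1$, where each $G_k$ is a rectifier or a map $P_{a,D}$ with $a\in\A$ and $D\in\D_\kappa$. There are $C^\infty$ demand curves satisfying Assumption~\ref{ass:dem}, a point $p^0\in(\underline c,\overline c)^n$, and $r>0$ with the following property. For each $b\in\R^n$ with $|b|\le r$, there is a piecewise smooth load on $[0,T)$ under which every solution with $p(0)=p^0+z$ and $|z|\le r$ satisfies
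\[
p(T)=p^0+b+\ee^{-T}G(z).
\]
\end{lem}
\begin{proof}
Let $\tau=T/(L+1)$, $c_0=(\underline c+\overline c)/2$, and $p^0=c_0\one$. Consider the scalar equation $\dot s=\lambda-s$ with control $\lambda\in\{\underline c,\overline c\}$. Let $H$ be a short closed interval centered at $c_0$. After any time of at least $\tau/2$, the two constant controls carry every point of $H$ to opposite sides of $H$. By varying one switching time, we can therefore steer between any two points of $H$ in any prescribed time of at least $\tau/2$.

Let $(a_k,D_k)$ be the data of $G_k$, taking $(e_i,M)$ for a rectifier of coordinate $i$. Choose disjoint nondegenerate closed intervals $H_1,\dots,H_L\subset H$ with midpoints $c_1,\dots,c_L$. Choose smooth curves $x_i$ with slope in $[-\kappa m_i,-m_i]$ everywhere and equal to $-(D_k)_{ii}$ on $H_k$.

We build the load together with a reference path $\bar p$ that starts at $p^0$. Stage $k$ consists of a transfer to $c_k\one$ lasting $\tau-\delta$, followed by a slide lasting $\delta\le\tau/2$. A final transfer of duration $\tau$ ends at $p^0+b$. For a solution $p$, put $z(t)=\ee^t(p(t)-\bar p(t))$.

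\emph{Transfers.} Steer each coordinate of $\bar p$ as above. The box $[\underline c,\overline c]^n$ is forward invariant for \eqref{eq:dyn}, and $x$ is bounded on it. By \eqref{eq:sat}, a piecewise constant load with large positive or negative entries imposes the chosen control on every solution in the box. Hence $z$ is constant during a transfer.

\emph{Slides.} Write $(a,D)=(a_k,D_k)$, and choose $y_a$ with $\partial J(y_a)=\lambda_a+[-\mu,\mu]a$ and $\mu>0$. Since $J$ is piecewise affine, for $y$ near $y_a$ we have
\[
\partial J(y)=\lambda_a+\mu\Sign\bigl(a^T(y-y_a)\bigr)a,
\]
where $\Sign(0)=[-1,1]$. Let $\dot{\bar p}=\lambda_a-\bar p$ for a projection, and let $\dot{\bar p}=\lambda_a-\mu a-\bar p$ for a rectifier. Set $d=y_a-x(\bar p)$. Fix $\delta$ so small that, in every stage $k$, the path $\bar p$ remains in the interior of $H_k^n$ during the slide.

While $z$ is small, $x(p)+d-y_a=-\ee^{-t}Dz$. In the two cases we obtain, respectively,
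\[
\dot z\in-\mu\ee^t\Sign(a^TDz)\,a,\qquad
\dot z\in\mu\ee^t\bigl(1-\Sign(z_i)\bigr)e_i .
\]
In the first case, $z$ moves parallel to $a$. The quantity $|a^TDz|$ decreases at rate at least $\mu a^TDa$ until it vanishes, and it then stays zero. In the second case, a negative $z_i$ rises to zero at rate at least $2\mu$, and a nonnegative $z_i$ stays constant.

Thus $z$ moves along the segment from its initial value to the image of that value under $G_k$. It arrives within time $\delta$ if the initial value is small. The finitely many maps $G_k$ are continuous and fix $0$, so one small $r$ serves all stages. The vector $b$ affects only the final transfer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:norm} gives \eqref{eq:contract}. For a $T$-periodic load, the period map is then a contraction of $\R^n$, which proves (a).

In (b), we have $n\ge3$ by Theorem~\ref{thm:margin}. Write $s=z_1$. Apply $PE_1$ to $z$, erase coordinates $3,\dots,n$, and rectify the first two. The result is
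\[
(1-w_1)s^+e_1+w_1s^-e_2 .
\]
Applying $E_1PE_3P$ to this vector gives
\[
w_1w_3\bigl((1-w_1)s^++w_2s^-\bigr)e_1 .
\]
Finally apply $cE_1$ from Lemma~\ref{lem:amp}. For a suitable $c>0$ and some $\theta\in(0,1)$, the whole composition $G$ satisfies
\[
\ee^{-T}G(z)=\Bigl(\frac{s^+}{\theta}+\frac{s^-}{1-\theta}\Bigr)e_1 .
\]
Use Lemma~\ref{lem:real} with $b=-(1-\theta)he_1$ for a small $h>0$, and extend the load periodically. Let
\[
\Sigma=\{p^0+h(\theta-\sigma)e_1:0\le\sigma\le1\}.
\]
Substituting $s=h(\theta-\sigma)$ gives \eqref{eq:tent}. Near $p^0$, the period map depends only on $z_1$. The required open set is therefore $\{p^0+z:|z|<r,\ -(1-\theta)h<z_1<\theta h\}$.
\end{proof}

The analysis in \cite{source} proves that solutions exist but does not address their uniqueness. The positive margin supplies it.

\begin{cor}[Unique trajectories]
Under Assumption~\ref{ass:net}, suppose that each $x_i$ is $C^1$ with negative derivative. Then \eqref{eq:dyn} has exactly one forward solution for every load and initial price.
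\end{cor}
\begin{proof}
Suppose that two solutions agree at $t_0$. Choose $1<\kappa<\kappa^\star$, where $\kappa^\star$ is computed for the sizes $m_i^0=-x_i'(p_i(t_0))$. Near $p(t_0)$, Assumption~\ref{ass:dem} holds with $m_i=m_i^0/\sqrt\kappa$, and these sizes have the same critical ratio. Extend the curves affinely outside that neighborhood. By Theorem~\ref{thm:main}(a), the solutions agree for a positive time after $t_0$. By continuity, they can never separate.
\end{proof}

\section{The Critical Ratio of Radial Networks}
In this section the network is a tree and all $m_i$ are equal, so we take $M=I$. By Lemma~\ref{lem:dir}(iii), $\kappa^\star$ then depends on neither the generation costs nor the line data.

\begin{thm}[Threshold on trees]\label{thm:tree}
Under Assumption~\ref{ass:net}, let the network be a tree with $n\ge3$ buses, and let $m_1=\dots=m_n$. Then $\kappa^\star\ge1+2n^{-n/2-1}$ and
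\begin{equation}\label{eq:upper}
\frac{\kappa^\star-1}{\kappa^\star+1}\le\prod_{k=3}^n\min\Bigl\{\frac12,\frac{\ee\ln k}{\sqrt k}\Bigr\}.
\end{equation}
Hence $\kappa^\star=1+n^{-n/2+o(n)}$, uniformly over trees. For $n=3$, $\kappa^\star$ is the real root of $\kappa^3=\kappa+1$.
\end{thm}

The idea behind \eqref{eq:upper} is to let two buses generate a small imbalance and to let every further bus amplify it. An imbalance can be stored at a single bus and then spread over $k$ buses with little loss of Euclidean norm. This multiplies its sum by almost $\sqrt k$.

Label the buses so that $1$ is a leaf, $2$ is its neighbor, and every $[k]$ is connected. Write $P_S=P_{\one_S,I}$. This map subtracts from the coordinates in $S$ their mean. Call a connected set \emph{admissible} if it contains both of the buses $1,2$ or neither.

The spreading step uses a block version of the identity minus the Ces\`aro operator. The choice is suggested by the theorem of Brown, Halmos, and Shields \cite{brown} that its continuous analogue on the half-line is an isometry.

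\begin{lem}[Spreading a spike]\label{lem:spread}
For $3\le k\le n$, some possibly empty product $G$ of maps $P_S$, with $S\subset[k]$ admissible, satisfies
\[
|\one^TGe_k|\ge\frac{\sqrt k}{\ee\ln k}.
\]
\end{lem}
\begin{proof}
The set $[k]\setminus\{1\}$ is connected. Grow it from bus $k$ one adjacent bus at a time, adding bus $1$ together with bus $2$. This gives admissible sets $\{k\}=S_1\subset\dots\subset S_{k-1}=[k]$. Put $B_1=S_1$, $B_j=S_j\setminus S_{j-1}$, and
\[
C=P_{S_1}P_{S_2}\cdots P_{S_{k-1}}.
\]
The factors applied before $P_{S_j}$ shift all of $S_j$ by a constant, and those applied after it do not touch $B_j$. Therefore
\[
(Cz)_i=z_i-\one_{S_j}^Tz/|S_j|\qquad(i\in B_j).
\]

Let $r=1-1/\ln k\in(0,1)$. Since $C$ does not increase Euclidean norms, the series $v=\sum_{l\ge0}(-r)^lC^le_k$ converges, and $v+rCv=e_k$. Put $V_j=\one_{S_j}^Tv$. Summing the last equation over the blocks gives $V_1=1$ and, for $j\ge2$,
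\[
(1+r)(V_j-V_{j-1})=r\,\frac{|B_j|}{|S_j|}\,V_j .
\]
Using $(1-t)^{-1}\ge\ee^t$ for $0\le t<1$ and $r/(1+r)\ge r/2$, we get
\[
\one^Tv=V_{k-1}\ge\exp\Bigl(\frac r2\sum_{j\ge2}\frac{|B_j|}{|S_j|}\Bigr).
\]
The sum equals $\sum_{i=2}^k1/i$ minus $1/(s(s-1))$, where $s\ge3$ is the size reached at the double step. It is therefore at least $\ln k-1$. Hence
\[
\one^Tv\ge\exp\frac{(\ln k-1)^2}{2\ln k}\ge\frac{\sqrt k}{\ee}.
\]
Since $\sum_lr^l=\ln k$, some power $G=C^l$ satisfies the claim.
\end{proof}

\begin{lem}[Amplification along a tree]\label{lem:cascade}
If $\epsilon:=(\kappa-1)/(\kappa+1)$ exceeds the right side of \eqref{eq:upper}, then $\Sg_\kappa$ is unbounded.
\end{lem}
\begin{proof}
We work in the closure $\overline\Sg_\kappa$, which is again closed under products. Let $\ell(z)=z_2-z_1$ and $z^0=(e_2-e_1)/2$. For $u$ supported on $[k]$ with $u_1=u_2$, let $W^k_u$ be the linear map that replaces the first $k$ coordinates of $z$ by those of $\ell(z)(z^0+u)$ and keeps the others. This map preserves $\ell$.

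Call $u$ \emph{$k$-writable} if both $W_u^k$ and $W_{-u}^k$ lie in $\overline\Sg_\kappa$. The zero vector is $k$-writable, since $W_0^k=P_{\{1,2\}}P_{\{3\}}\cdots P_{\{k\}}$. If $S\subset[k]$ is admissible, then $P_Sz^0=z^0$, so $P_SW^k_u=W^k_{P_Su}$. Hence $P_S$ preserves $k$-writability.

\emph{Start.} Projecting along $\one_{\{1,2\}}$ with weights $(\kappa,1)$ or $(1,\kappa)$ shows that $\frac\epsilon2(e_1+e_2)$ is $2$-writable. Its coordinates sum to $\epsilon$.

\emph{Induction.} Let $u$ be $k$-writable with sum $s$, where $k<n$. The map $P_{[k+1]}W_u^k$ preserves $\ell$ and the coordinates beyond $k+1$, and it sends
\[
z_{k+1}\mapsto z_{k+1}-\frac{s\,\ell(z)+z_{k+1}}{k+1}.
\]
Under iteration, this coordinate tends to $-s\,\ell(z)$. Therefore
\[
\lim_{j\to\infty}W_0^k\bigl(P_{[k+1]}W_u^k\bigr)^j=W^{k+1}_{-se_{k+1}} .
\]
The same holds for $-u$, so $se_{k+1}$ is $(k+1)$-writable. Composing with $W^k_{\pm u}$ shows that $u+se_{k+1}$, whose sum is $2s$, is also $(k+1)$-writable. Alternatively, we may apply Lemma~\ref{lem:spread} to $se_{k+1}$. Taking the better option at each step gives an $n$-writable $u$ with
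\[
|\one^Tu|\ge\epsilon\prod_{k=3}^n\max\Bigl\{2,\frac{\sqrt k}{\ee\ln k}\Bigr\}>1 .
\]

\emph{Feedback.} Choose the sign so that $\one^Tu<-1$. Erase the positive entries of $u$, using $P_{\{1,2\}}$ and the maps $P_{\{i\}}$ with $i\ge3$ as needed. Now $u\le0$ and $u_1=u_2$, so $\sum_{i\ge2}u_i<-1/2$. The set $S=[n]\setminus\{1\}$ is connected, and
\[
\ell(P_SW_u^nz)=\Bigl(1-\frac{1/2+\sum_{i\ge2}u_i}{n-1}\Bigr)\ell(z).
\]
The factor exceeds one, so the powers of $P_SW^n_u$ are unbounded.
\end{proof}

\begin{lem}[Three buses]\label{lem:three}
On the path $1$--$2$--$3$, the set $\Sg_\kappa$ is bounded if and only if $\kappa^3\le\kappa+1$.
\end{lem}
\begin{proof}
Use the coordinates $\zeta=(z_1,-z_2,z_3)$, and put $u=\zeta_1+\zeta_2$ and $v=\zeta_2+\zeta_3$. Let
\[
\alpha=\frac\kappa{1+\kappa},\qquad\beta=\frac1{1+\kappa},\qquad\gamma=\kappa\alpha-\beta=\kappa-1 .
\]
The generators of $\Sg_\kappa$ are of three kinds.
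\begin{itemize}
\item An \emph{erasure} sets one coordinate to zero.
\item A \emph{split} of $u$ replaces $(\zeta_1,\zeta_2)$ by $(su,(1-s)u)$, where $s\in[\beta,\alpha]$. A split of $v$ is its mirror image.
\item A \emph{full move} subtracts $(w_1\zeta_1-w_2\zeta_2+w_3\zeta_3)(1,-1,1)$, where $w$ is a probability vector with $w_i\le\kappa w_j$ for all $i,j$. The result is $(u-t,t,v-t)$ with $t=w_1u+w_3v$.
\end{itemize}

\emph{Growth.} Start from any vector with $u=1$. Alternate the split that gives $(\beta,\alpha,\zeta_3)$ with the full move whose weights are proportional to $(1,\kappa,1)$. Each round sends $\zeta_3$ to $\zeta_3-(\zeta_3-\gamma)/(\kappa+2)$, so $\zeta_3\to\gamma$. In the limit, split $u$ to obtain $(\alpha,\beta,\gamma)$. Then split $v=\kappa\alpha$ so that $\zeta_2=\kappa\alpha^2$. Now $u=\alpha+\kappa\alpha^2$, which exceeds one exactly when $\kappa^3>\kappa+1$. Repeating the procedure proves unboundedness in that case.

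\emph{An invariant body.} Let $\kappa^3=\kappa+1$. Then
\[
(\alpha,\beta,\gamma)=(\kappa^{-2},\kappa^{-3},\kappa^{-4})\approx(0.570,0.430,0.325),
\]
with $\beta+\gamma=1/\kappa$ and $\alpha+\beta+\gamma=\kappa$. Put $\delta=\alpha+\gamma\approx0.895$. Let $Z$ consist of the nonnegative vectors with
\begin{gather*}
u\le1,\quad v\le1,\quad u+v\le1+\delta,\\
\zeta_1+\alpha v\le1,\quad\zeta_3+\alpha u\le1,\quad\zeta_1+\zeta_2+\zeta_3\le\kappa .
\end{gather*}
This set is convex and is closed under decreasing coordinates toward zero. Substitution shows that it contains $e_1$, $e_3$, $(1-\delta,\delta,0)$, and every permutation of $(\alpha,\beta,\gamma)$. For the permutations, use $u+v=\kappa+\zeta_2\le1+\delta$ and $\zeta_1+\alpha(\kappa-\zeta_1)\le\alpha+\alpha/\kappa=1$. Define
\[
B=\{\zeta:\zeta^+,\zeta^-\in Z,\ |\zeta_1-\zeta_3|\le1+\alpha\}.
\]
This is a bounded convex neighborhood of $0$, symmetric under negation and mirroring. On $B$, each of $|\zeta_i|$, $|u|$, and $|v|$ is at most one. In particular, erasures preserve $B$. We check the other two kinds of generators.

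A split of $u$ is a nonnegative matrix $A$, so $(A\zeta)^\pm\le A\zeta^\pm$. After the split, $|\zeta_1-\zeta_3|\le\alpha+1$. It therefore suffices to show $AZ\subset Z$. On $Z$ we have $u\le1$, $u+\zeta_3\le\kappa$, and $\alpha u+\zeta_3\le1$. Hence $(u,\zeta_3)$ is dominated by a convex combination of
\[
(1,\gamma),\qquad(1/\kappa,\alpha),\qquad(0,1).
\]
The two extreme splits take the first two pairs to permutations of $(\alpha,\beta,\gamma)$ and the third to $e_3$. Thus $AZ\subset Z$.

A full move preserves $\zeta_1-\zeta_3=u-v$, and its result is linear in $(u,v)$. For $\zeta\in B$, this pair lies in the octagon
\[
|u|,|v|\le1,\qquad|u+v|\le1+\delta,\qquad|u-v|\le1+\alpha .
\]
Up to the symmetries, its vertices are $(1,\delta)$ and $(1,-\alpha)$. All weights lie between $1/(1+2\kappa)>1/4$ and $\kappa/(\kappa+2)<2/5$.

At $(1,\delta)$, we have $t\le1-w_2<\delta$ and
\[
t-\alpha=w_1\beta-w_2\alpha+w_3\gamma\ge w_2\Bigl(\frac{\beta+\gamma}\kappa-\alpha\Bigr)=0 .
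\]
So the result lies on the segment from $(\beta,\alpha,\gamma)$ to $(1-\delta,\delta,0)$, which is contained in $Z$.

At $(1,-\alpha)$, we have $0\le t=w_1-\alpha w_3<2/5$. The positive part of the result is $(1-t,t,0)$, which lies between $e_1$ and $(1-\delta,\delta,0)$. The negative part is $(\alpha+t)e_3\le e_3$. Both lie in $Z$.

Hence $B$ is invariant, and $\Sg_\kappa$ is bounded for this $\kappa$ and all smaller ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Indicator vectors have norm at most $\sqrt n$, and their nonzero determinants have absolute value at least one. So $\Delta\le n^{n/2}$, and Theorem~\ref{thm:margin} gives the lower bound. Lemma~\ref{lem:cascade} gives \eqref{eq:upper}, whose right side is at most $(\ee\ln n)^n\sqrt{2/n!}=n^{-n/2+o(n)}$. Lemma~\ref{lem:three} gives the value for $n=3$.
\end{proof}

\section{Numerical Illustrations}
The following examples are exact calculations with $M=I$.

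\emph{A short amplifying cycle.} On the three-bus path with $\kappa=3$, start from $e_2$. Project along $\one$ with weights $(1,3,1)$, along $\one_{\{1,2\}}$ with weights $(3,1,1)$, and along $\one_{\{2,3\}}$ with weights $(1,1,3)$. The successive vectors are
\[
\bigl(-\tfrac35,\tfrac25,-\tfrac35\bigr),\quad
\bigl(-\tfrac14,\tfrac34,-\tfrac35\bigr),\quad
\bigl(-\tfrac14,\tfrac{81}{80},-\tfrac{27}{80}\bigr).
\]
Erasing the outer coordinates leaves $\frac{81}{80}e_2$. The cycle amplifies, although each step is an orthogonal projection in its own metric.

\emph{A feeder of moderate size.} On any tree with $14$ buses, \eqref{eq:upper} gives $\kappa^\star\le4097/4095<1.0005$. A variation of $0.05\%$ in the demand slopes is thus enough for Theorem~\ref{thm:main}(b).

\emph{A meshed network.} Take a triangle with equal line limits and reactances $1,1,\eta$ on the lines $12,13,23$, and put $g=1+\eta$. The flows from bus $1$ to buses $2$ and $3$ are $a^Tq/(1+g)$ and $b^Tq/(1+g)$, where $a=(0,g,1)$ and $b=(0,1,g)$. Either line can be congested alone, so $a,b\in\A$ by Lemma~\ref{lem:dir}(ii). Let $D=\diag(1,1,\kappa)$ and $D'=\diag(1,\kappa,1)$. On the plane $z_1=0$, the product $P_{a,D}P_{b,D'}$ has rank one and trace
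\[
\Bigl(\frac{g(1+\kappa)}{g^2+\kappa}\Bigr)^2 ,
\]
which exceeds one when $\kappa>g$. Hence $\kappa^\star\le1+\eta$. For meshed networks, the margin therefore has no positive lower bound in terms of $n$ alone.

\section{Conclusions and Outlook}
For DC networks with finite line limits, convex piecewise linear costs, and a common price floor and cap, one number decides whether adaptive pricing is guaranteed to entrain. Below the critical slope ratio, prices forget their initial values at the same exponential rate as for quadratic users. Above it, a periodic load can make them chaotic for suitable demand curves. On trees with users of equal size, the margin is $n^{-n/2+o(n)}$, so the guarantee available for quadratic users extends very little beyond them on large feeders.

Several questions remain. Theorem~\ref{thm:main} makes no claim at $\kappa=\kappa^\star$. Our chaotic loads may switch many times per period, they drive marginal costs to the floor and the cap, and the chaotic segment may be very short. Bounds on load ramps or on the curvature of demand could therefore give much larger margins, and it would be useful to quantify them. It is also open whether a different price update can guarantee entrainment for all strictly convex users while retaining the privacy and the static optimality of \eqref{eq:dyn}.

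\end{document}
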